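# Minimax Programs with One Mountain Column

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tucker and Hu solved minimax programs whose cost columns are all valleys, and mentioned the generalization in which valley and mountain columns are mixed. This report shows that a single mountain column makes dynamic programming much more expensive. The model is a circuit with arbitrary non-decreasing real gates of two inputs, with the row order given and comparisons within a column free. A program with $m$ rows and $n$ valley columns needs $O(mn+m\log m)$ gates. If one column is a mountain and $n\ge 2\log_2 m$, the worst-case number of gates is $mn+m^2\min(m,n)$, up to a factor $m^{o(1)}$. The lower bound uses no unproved hypothesis. The threshold $2\log_2 m$ is sharp, since below it we give an algorithm with $m^{1+o(1)}2^{n/2}$ operations.

## 1 Introduction

A minimax program is a covering problem in which every requirement must be met by one variable acting alone. Tucker and Hu [15] showed that such programs are NP-hard in general. They also gave an $O(mn+m^2)$ algorithm for the case where every column of the $m\times n$ cost matrix is a *valley*, falling and then rising. They remarked that one could also admit *mountain* columns, which rise and then fall, but did not pursue mixtures of the two.

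In this report we ask how far their result extends in that direction, and take the smallest possible step: $n-1$ valleys and one mountain. Let $C(m,n)$ be the worst-case number of gates in a monotone real circuit that computes the optimum of such a program. The model, defined in Section 2.1, includes the algorithm of [15]. Logarithms are to base 2. We prove that

$$C(m,n)=m^{\pm o(1)}\bigl(mn+m^2\min(m,n)\bigr)\qquad\text{for } n\ge 2\log m. \tag{1}$$

In this range, then, no monotone method does much better than trying every value of the mountain variable.

With fewer columns one can do better. For fixed $0<\gamma\le2$ and $n=\lfloor\gamma\log m\rfloor$ we prove that

$$m^{\max(\gamma,\;1+\gamma(\log 3)/6)-o(1)}\;\le\; C(m,n)\;\le\; m^{1+\gamma/2+o(1)}. \tag{2}$$

The exponent therefore exceeds 1 for every $\gamma>0$, and first reaches 2 at $\gamma=2$. We do not determine it for $\gamma<2$.

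Section 2 gives definitions, earlier work and the naive algorithm. Section 3 presents the faster algorithm for few columns, and Section 4 proves the lower bounds. Section 5 considers unrestricted algorithms, for which we obtain only a conditional bound.

## 2 Programs with Mixed Columns

For a cost matrix $W$ with positive entries, the minimax program asks for

$$\mathrm{OPT}(W)=\min\Bigl\{\sum_j x_j \;:\; x\ge0,\ \text{and every row } i \text{ has some } j \text{ with } x_j\ge w_{ij}\Bigr\}.$$

If $x$ is an entry of column $j$, we call $\{i: w_{ij}\le x\}$ a *level set* of *price* $x$. The level sets of a column are nested, so $\mathrm{OPT}(W)$ is the least total price of a family of level sets covering all rows.

Write $(l,r]$ for $\{l+1,\dots,r\}$. The level sets of a valley are intervals. All of them contain a fixed row of minimum cost, which we call the *anchor* of the column. The level sets of a mountain are complements of intervals. A *one-mountain program* has $n-1\ge1$ valley columns and one mountain column, in the given row order.

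### 2.1 The Model of Computation

The *pattern* of $W$ records the outcome of every comparison between two entries of the same column. It determines the level sets, but not their prices.

A *monotone circuit* starts from the entries of $W$ and arbitrary constants. Each gate applies a non-decreasing function $\mathbb R^2\to\mathbb R$ to two earlier values. The circuit *solves* a pattern if it outputs $\mathrm{OPT}(W)$ for every $W$ with that pattern. We define $C(m,n)$ as the least number of gates within which every $m\times n$ one-mountain pattern can be solved. Duplicating a row next to itself, or duplicating a valley column, shows that $C$ is non-decreasing in both arguments.

Circuits with $\min$ and $+$ gates are a standard model of dynamic programming [8]. Once the pattern is fixed, the algorithm of [15] computes the optimum by such a circuit, and so do all of ours. The lower bounds also allow maxima, products of positive numbers, thresholds and rounding.

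### 2.2 Relation to Other Problems

If the last row is placed next to the first, all level sets become circular arcs, and the problem becomes an instance of minimum-weight circle cover. Atallah, Chen and Lee [4] solve circle cover for $N$ arcs in $O(qN+N\log N)$ time, where $q$ is the least number of arcs over any point. Liu and Wang [11] report this as the best known bound. It can be quadratic in $m$ even for two columns.

Our hard instances start from the sliding-window graphs of Lincoln, Vassilevska Williams and Williams [10]. They used these graphs to prove conditional lower bounds for shortest cycles, tight at certain edge densities. We allow the window to advance several places at once, and we prove an unconditional bound for monotone circuits.

That proof uses the approximation method of Razborov [14] and Alon and Boppana [2], which Pudlák [13] extended to real gates. The use of sunflowers with locally consistent labels is related to the lifting theorem of de Rezende and Vinyals [5]. We know of no earlier bounds like (1) or (2) for programs with mixed columns.

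### 2.3 A Naive Algorithm

Let $\mathrm{cov}(l,r)$ be the least price of covering $(l,r]$ by valley level sets, with $\mathrm{cov}(l,r)=0$ for $l\ge r$. An inclusion-minimal cover uses distinct columns. It can be listed as $(l_1,r_1],\dots,(l_q,r_q]$, with both endpoints increasing and

$$l_1\le l,\qquad l_{a+1}\le r_a,\qquad r_q\ge r. \tag{3}$$

Infinite values in the recurrences below can be recognized from the pattern, and are omitted.

**Lemma 1** *Given $N$ priced intervals and a fixed $l$, all values $\mathrm{cov}(l,r)$ can be computed with $O(N+m\log m)$ gates. The same holds with $r$ fixed.*

*Proof.* Put $D(l)=0$. For $r>l$, let $D(r)$ be the minimum, over the given intervals $(l',r]$, of the price plus
$$\min\{D(p):\max(l,l')\le p<r\}.$$
By (3), $\mathrm{cov}(l,r)=\min_{r'\ge r}D(r')$. As $r$ increases, maintain the minima of $D$ over all ranges whose length is a power of two. Any range is the union of two of these, so each interval requires $O(1)$ gates. The second statement is symmetric. ∎

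This solves a program of valleys with $O(mn+m\log m)$ gates. For a one-mountain program, first retain only the cheapest copy of each interval, so that $N\le\min(mn,m^2)$. The mountain variable has at most $m+1$ useful values, and each leaves an interval to be covered. Hence

$$C(m,n)=O\bigl(mn+m^2\min(m,n)+m^2\log m\bigr), \tag{4}$$

which gives the upper bound in (1).

## 3 A Fast Algorithm for Few Columns

We will regard a solution as a trip around a ring, in which each column is either used or skipped. Any two points of the trip are at most half a revolution apart. With a suitable choice of starting point, the number of dynamic programming states will depend only on the roughly $2^{n/2}$ choices made in half a revolution.

### 3.1 Chains

Let $X$ and $Y$ be finite linearly ordered sets. A relation $T\subseteq X\times Y$ is a *chain* if its pairs can be listed so that each coordinate is non-decreasing or non-increasing. It is an *increasing chain* if both coordinates can be made non-decreasing. Fix one listing for every chain.

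The *forward half* of $T$ consists of its first pair and every pair whose first coordinate differs from that of its predecessor. The remaining pairs form the *backward half*. The forward half is a monotone partial function from $X$ to $Y$, and the backward half is one from $Y$ to $X$.

Suppose that $U\subseteq X\times Y$ and $U'\subseteq Y\times Z$ are halves of chains. Call them *compatible* unless $U$ is a forward half and $U'$ is a backward half. The composition of compatible halves is a chain. Indeed, if $U$ is backward, list $U'$ and replace each $y$ by its image in $X$, discarding undefined and repeated pairs. The case where $U'$ is forward is symmetric.

For chains $T_i\subseteq X_{i-1}\times X_i$, define the *derived chains* of $T_1,\dots,T_\ell$ recursively. For $\ell=1$ they are the two halves of $T_1$. For $\ell>1$, split the sequence into two nonempty consecutive parts, compose compatible derived chains of the parts, and take either half of the result. A derived chain is specified by a binary tree with $\ell$ leaves and one bit per node, so there are at most $16^\ell$ of them.

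**Lemma 2** *Suppose $(z_{i-1},z_i)\in T_i$ for $1\le i\le\ell$. There is an index $c$ such that*

1. *either $c=0$, or $(z_0,z_c)$ lies in a forward derived chain of $T_1,\dots,T_c$; and*
2. *either $c=\ell$, or $(z_c,z_\ell)$ lies in a backward derived chain of $T_{c+1},\dots,T_\ell$.*

*Proof.* Cut the path into single edges, and assign each edge to the half of its chain that contains it. While two consecutive pieces have compatible chains, merge them, and assign the new piece to the half of the composition that contains its pair of endpoints. The process ends with one piece, or with a forward piece followed by a backward piece. In the latter case take $c$ at the junction. For a single piece take $c=\ell$ if it is forward, and $c=0$ otherwise. ∎

### 3.2 Shortest Tours in a Ring

A *ring* has ordered layers $X_0,\dots,X_{K-1}$, indexed modulo $K$. Between $X_t$ and $X_{t+1}$ lies a *block* of at most $R$ *routes*. A route consists of a private ordered middle layer $Y$ and two chains of weighted edges, one in $X_t\times Y$ and one in $Y\times X_{t+1}$. A *tour* is a cycle that goes around once, and so has $2K$ edges.

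The next proof uses a degeneracy ordering, as in the cycle algorithms of Alon, Yuster and Zwick [3]. In effect it bounds a weak coloring number [9]. Related qualitative bounds for graphs with queue layouts appear in [12], but here we need the precise power of $R$.

**Lemma 3** *In a ring with $E$ edges, the least weight of a tour can be computed with $O(EK^3\,16^K R^{K/2+2})$ gates.*

*Proof.* Write $y\Rightarrow_\ell z$ if some sequence of $\ell$ consecutive chains, running from $y$'s layer in either direction, has a derived chain directed away from that layer which maps $y$ to $z$. Also write $y\Rightarrow_0y$. Such a sequence meets at most $\ell/2+1$ blocks. So for given $y$ and $\ell$, the number of possible $z$ is at most
$$D_\ell=2\cdot16^\ell R^{\ell/2+1}.$$

For $0\le\ell\le K$, give each arrow $\Rightarrow_\ell$ the mass $1/D_\ell$. Each vertex sends mass at most $K+1$. Every nonempty set of vertices therefore has a member that receives mass at most $K+1$ from that set. Remove such members repeatedly, and order the vertices by time of removal. Then each $z$ has at most $(K+1)D_\ell$ vertices $y\ge z$ with $y\Rightarrow_\ell z$.

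For a vertex $v$, define
$$\mathrm{Start}(v)=\{y:\ y\Rightarrow_\ell z \text{ and } v\Rightarrow_{\ell'}z \text{ for some } z\le y \text{ and } \ell+\ell'\le K\}.$$
Choosing $z$ first and then $y$ gives
$$|\mathrm{Start}(v)|\le\sum_{\ell+\ell'\le K}D_{\ell'}(K+1)D_\ell\le4(K+1)^3\,16^KR^{K/2+2}.$$

Let $y$ be the last vertex of a tour in our ordering, and let $v$ be any other vertex of that tour. They are joined by a subpath of at most $K$ edges. Lemma 2, applied to this subpath, shows that $y\in\mathrm{Start}(v)$. Also $y\in\mathrm{Start}(y)$.

It therefore suffices to find, for each $y$, the shortest tour through $y$ inside $\{v:y\in\mathrm{Start}(v)\}$. Cutting the ring at the position of $y$ makes this an acyclic shortest path problem, which takes two gates per edge. An edge at $v$ occurs in at most $|\mathrm{Start}(v)|$ of these problems. ∎

### 3.3 Building the Ring

Number the valley columns by non-decreasing anchor. Divide them into $k=\lceil\sqrt n\rceil$ consecutive groups of at most $\lceil n/k\rceil$ columns. Each group will supply one block, and the mountain will supply another. The layers $X_0,\dots,X_k$ are copies of $\{0,\dots,m\}$.

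Let $\tau$ be a set of $q\ge0$ columns from one group. The acyclic network $G_\tau$ has vertices $(a,p)$ for $0\le a\le q$ and $0\le p\le m$. The vertices with a given $a$ form a *track*. There are arcs $(a,p)\to(a,p-1)$ of weight zero. Each level set $(l,r]$ of the $a$th column of $\tau$ gives an arc $(a-1,l)\to(a,r)$, weighted by its price.

Order the even tracks by increasing $p$ and the odd tracks by decreasing $p$. Since level sets are nested, arcs between adjacent tracks do not cross. The following is a form of the known fact that such drawings have small pathwidth [6]. Call the first remaining vertex of a track its *front*.

**Lemma 4** *The vertices of $G_\tau$ can be deleted one front at a time, so that every remaining neighbor of a deleted vertex is always a front.*

*Proof.* Say that a track waits for an adjacent track if its front has a neighbor beyond the front of that track. Two tracks cannot wait for each other, because the two arcs would cross. Following the waiting relation from any nonempty track thus leads to a nonempty track that waits for none. Deleting its front preserves the stated property. ∎

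Number the vertices in order of deletion. Consider a dyadic interval $J=(\alpha,\alpha+2^\lambda]$, where $2^\lambda$ divides $\alpha$. Let the *hub* $h(J,a)$ be the front of track $a$ after $\alpha+\lfloor2^{\lambda-1}\rfloor$ deletions, provided that it exists and its number lies in $J$.

Every path contains a hub of the smallest dyadic interval $J$ that contains all its vertex numbers. This is immediate for a single vertex. Any other path meets both halves of $J$, and Lemma 4 applies.

For each triple $(\tau,\lambda,a)$, create a route whose middle layer consists of the dyadic intervals of length $2^\lambda$.

- Join an entry position $p$ to the interval $J$ containing the number of $(0,p)$. The weight is the distance from $(0,p)$ to $h(J,a)$.
- Join the interval $J$ containing the number of $(q,p')$ to the exit position $p'$. The weight is the distance from $h(J,a)$ to $(q,p')$.

Distances are taken in the subgraph induced by $J$, and edges with no finite distance are omitted. Both relations are chains, because the numbering is monotone along each track. The intervals of one length are disjoint, so all weights of one route take $O(mn)$ gates. By the preceding paragraph, the cheapest passage from $p$ to $p'$ through the routes of $\tau$ has exactly the distance from $(0,p)$ to $(q,p')$ in $G_\tau$.

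The last block has one route. Its middle layer consists of the useful values $x$ of the mountain variable, including zero, that leave a nonempty interval $(l,r]$ uncovered. Join $r\in X_k$ to $x$ with weight $x$, and join $x$ to $l\in X_0$ with weight zero. The uncovered intervals are nested, so these relations are also chains.

### 3.4 Correctness and Complexity

**Theorem 5** *For $n\le2\log m$, every one-mountain pattern is solved by a $(\min,+)$ circuit with*
$$m\,2^{n/2}(\log m)^{O(\sqrt n)}=m^{1+o(1)}2^{n/2}$$
*gates.*

*Proof.* Output the least of the following candidates.

1. The largest entry of the mountain column.
2. The values $x+\mathrm{cov}(l,p)+\mathrm{cov}(p,r)$, where the mountain value $x$ leaves $(l,r]$ uncovered and $p$ is an anchor.
3. The least weight of a tour in the ring.

Each candidate is the price of a cover. For a tour, this holds because it walks from $l$ to $r$ and can pass a row in the increasing direction only by paying for a level set containing it.

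Conversely, take an optimal solution. Unless the mountain covers everything, the solution includes a minimal cover of some $(l,r]$, listed as in (3). If the column numbers in this list increase, then (3) gives a path through one network $G_\tau$ from each group, and hence a tour of no greater weight.

Otherwise there is an $a$ such that the anchor $p$ of the $a$th interval is at least the anchor of the next one. Then $l_{a+1}<p\le r_a$. The first $a$ intervals cover $(l,p]$ and the others cover $(p,r]$, so a candidate of the second kind is optimal.

By Lemma 1, candidates of the second kind take $O(n(mn+m\log m))$ gates. The ring has
$$K=k+1,\qquad R=O(2^{n/k}\log^2m),\qquad E=O(KRm),$$
and its weights take $O(KRmn)$ gates. Lemma 3 adds $O(mK^4\,16^KR^{K/2+3})$ gates, which is within the stated bound. ∎

The deletion orders, derived chains, arrows and sets $\mathrm{Start}(v)$ can all be listed within the same bound. Theorem 5 therefore also gives an ordinary algorithm with this number of operations.

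## 4 The Lower Bound

We first turn networks into cost matrices. We then exhibit graphs in which tours are hard to detect, and finally draw those graphs with few columns.

### 4.1 Expressing a Network as a Cost Matrix

A *line network* has vertices $1,\dots,P$ and edges $(p,q)$, with $p<q$ and non-negative integer weights. Its edges are divided into $n-1$ families. Within each family the intervals $(p,q]$ are distinct and nested. There is one further nested family, of *closing pairs*. A *tour* is a path from $p$ to $q$ for some closing pair $(p,q)$.

Put $m=P+1$, and let $M$ be an integer larger than every edge weight. An edge $(p,q)$ of weight $\omega$ gives the set $A=(p,q]$, of price $M|A|+\omega$. A closing pair $(p,q)$ gives the set $A=(0,m]\setminus(p,q]$, of price $M|A|$.

Each family becomes a column. Its entry in row $i$ is the price of the smallest set of the family containing $i$, or $M(m+1)$ if there is none. Prices increase strictly with set size. So the edge families give valleys, the closing family gives a mountain, and the pattern is independent of the weights.

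For example, take the edge families $\{(2,3),(1,4)\}$ and $\{(4,5),(3,5),(3,6)\}$, and the closing pairs $(2,5)$ and $(1,6)$. With zero weights and $M=2$ we obtain

$$W^{T}=\begin{bmatrix}16&6&2&6&16&16&16\\16&16&16&4&2&6&16\\4&8&16&16&16&8&4\end{bmatrix}.$$

The tour $2\to3\to5$ corresponds to $x=(2,4,8)$, of cost $Mm=14$.

**Lemma 6** *If $\mu$ is the least weight of a tour, with $\mu=\infty$ when there is none, then*
$$\min\bigl(\mathrm{OPT}(W),\,M(m+1)\bigr)=Mm+\min(\mu,M).$$

*Proof.* A tour and its closing pair partition the rows, at price $Mm$ plus the weight of the tour.

Conversely, a cover of price less than $M(m+1)$ uses only sets of the families, of total size at most $m$. It is therefore a partition. Row 1 lies in every closing set and in no edge set, so exactly one closing pair $(p,q)$ is used. The other sets partition $(p,q]$, and their edges form a path from $p$ to $q$. ∎

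We will use the following *alternating layout*. Suppose a graph has ordered layers $X_0,\dots,X_K$, where $X_K$ is a copy of $X_0$, and the edges between consecutive layers are divided into increasing chains. Make $K$ odd by appending an identity step of weight zero if necessary. Write the layers one after another, reversing every second one. Each chain becomes a nested family. The pairs that join a vertex of $X_0$ to its copy are also nested, and serve as closing pairs.

### 4.2 Window Graphs

Fix integers $u\ge0$ and $1\le s\le L$, and put
$$K=2\lceil L/s\rceil+1,\qquad h=u+2L+s-1.$$
There are $u$ *global* coordinates and $Ks$ *cyclic* coordinates, the latter indexed modulo $Ks$. Each coordinate has $V$ possible values, where $V$ grows. An *assignment* is a set of coordinate–value pairs with distinct coordinates.

For $t\in\mathbb Z_K$, the window $A_t$ consists of the global coordinates and the cyclic coordinates $ts,\dots,ts+L-1$. Layer $t$ of the *window graph* consists of the assignments with domain $A_t$. Each assignment with domain $A_t\cup A_{t+1}$ is an edge, directed from its restriction in layer $t$ to its restriction in layer $t+1$. A tour is a cycle that goes once around the layers.

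Let $\mathcal S$ be the set of assignments of size at most $h$. It includes all edges. For $S\in\mathcal S$, let $T(S)$ be the set of $t$ such that $A_t$ lies in the domain of $S$.

**Lemma 7** *For $S\in\mathcal S$, the set $T(S)$ lies in an arc of $\mathbb Z_K$ of at most $(K-1)/2$ steps.*

*Proof.* Since $K$ is odd, this is clear if $|T(S)|\le2$. Otherwise let $g_1,\dots,g_r$, with $r\ge3$, be the cyclic gaps between members of $T(S)$. The union of the windows has size
$$u+\sum_i\min(L,g_is)\le h.$$
If no gap has $g_is\ge L$, the sum is $Ks\ge2L+s$. If two gaps do, the sum is again at least $2L+s$. So exactly one does. The other gaps then total at most $\lfloor(L+s-1)/s\rfloor=(K-1)/2$. ∎

We now construct a random subgraph without tours. For each coordinate–value pair $(i,v)$ and each layer $t$, choose an independent uniform bit $\beta(i,v,t)$. Label a vertex $a$ of layer $t$ by
$$\sum_{(i,v)\in a}\beta(i,v,t)\bmod2.$$
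Let $G_\beta$ contain the edges whose endpoints have different labels. It is bipartite and $K$ is odd, so it has no tour.

An assignment $S\in\mathcal S$ specifies one vertex in each layer of $T(S)$. Call $S$ *good* if the labels of any two of these vertices differ, modulo 2, by the cyclic distance between their layers. Subsets of good assignments are good, and an edge contained in a good assignment belongs to $G_\beta$.

Recall that a *sunflower* is a family of sets whose pairwise intersections all equal one set, its *core*.

**Lemma 8** *Each $S\in\mathcal S$ is good with probability at least $2^{-K}$. If $S_1,\dots,S_p\in\mathcal S$ form a sunflower with core $S_0$, then the probability that $S_0$ is good and none of $S_1,\dots,S_p$ is good is at most $(1-2^{-K})^p$.*

*Proof.* Let $S_0\subseteq S$, and fix all bits belonging to pairs in $S_0$ in such a way that $S_0$ is good. On the arc given by Lemma 7 for $S$, cyclic distance equals distance along the arc. The labels on $T(S_0)$ therefore extend to an alternating labeling of that arc.

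For each $t\in T(S)\setminus T(S_0)$, the label in layer $t$ involves an unfixed bit. Different layers use different bits. So these labels all agree with the alternating labeling with probability at least $2^{-K}$.

Taking $S_0=\emptyset$ proves the first statement. For the second, the sets $S_i\setminus S_0$ are disjoint, so the events that the $S_i$ are good are conditionally independent. ∎

Describe a subgraph by bits $z_e$, where $z_e=1$ means that edge $e$ is present.

**Lemma 9** *Fix $u$, $L$ and $s$. Suppose each input of a monotone circuit is a constant or a non-decreasing function of one $z_e$. Suppose also that its output on every subgraph with a tour exceeds its output on every subgraph without one. Then it has $\Omega\bigl(V^{u+2L+s}/(\log V)^{2h}\bigr)$ gates.*

*Proof.* Since $|\mathcal S|$ is polynomial in $V$, we can choose $2\le p=O(\log V)$ with
$$V^{h+1}|\mathcal S|^2(1-2^{-K})^p<2^{-K}. \tag{5}$$
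Put $Q=(h+1)!\,p^h$, and suppose the circuit has fewer than $V^{h+1}/Q^2$ gates.

*Approximators.* To each node $g$ we attach a function $f_g:\mathcal S\to\mathbb R$ that is non-decreasing under inclusion. Call $S$ *critical* for $f_g$ if $f_g(S)>f_g(S')$ for all $S'\subsetneq S$. Each $f_g$ will have at most $Q$ critical sets.

A constant gets the constant function. An input $\psi(z_e)$ gets the value $\psi(1)$ on sets containing $e$, and $\psi(0)$ elsewhere. These functions have at most two critical sets.

For a gate $g=\phi(g_1,g_2)$, begin with $f(S)=\phi(f_{g_1}(S),f_{g_2}(S))$. Repeat the following step as long as possible. Find $p$ critical sets $S_1,\dots,S_p$ of equal size that form a sunflower, with core $S_0$. Put $\theta=\min_{i\ge1}f(S_i)$, and replace $f(S)$ by $\max(f(S),\theta)$ for every $S\supseteq S_0$.

A step preserves monotonicity, introduces no new value, and strictly raises $f(S_0)$. There are therefore at most $|\mathcal S|^2$ steps. Let $f_g$ be the final function. By the sunflower lemma [7], any family of more than $j!(p-1)^j$ sets of size $j$ contains a sunflower of $p$ sets. Hence $f_g$ has at most $Q$ critical sets.

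*Subgraphs without tours.* Say that a step *fails* for $\beta$ if its core is good and none of its $p$ sets is good. By Lemma 8 and (5), the probability that any step in the circuit fails is less than $2^{-K}$. If none fails, then
$$f_g(S)\le g(G_\beta)\quad\text{for every node } g \text{ and every good } S. \tag{6}$$

We check (6) by induction. It holds at inputs, because edges inside good assignments are present. It holds for the initial function of a gate, because $\phi$ is non-decreasing. If a step raises the value of a good $S$, then the core is good, so some $S_i$ is good, and $\theta\le f(S_i)\le g(G_\beta)$.

*Subgraphs with tours.* An assignment $x$ to all coordinates gives a subgraph $G_x$, consisting of the edges contained in $x$. These edges form a tour.

Say that a gate $\phi(g_1,g_2)$ *spoils* $x$ if $x$ contains a critical set of $f_{g_1}$ and a critical set of $f_{g_2}$ whose union has size greater than $h$. A gate spoils at most a fraction $Q^2/V^{h+1}$ of all $x$. So some $x$ is spoiled by no gate. For this $x$,
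$$g(G_x)\le\max\{f_g(S):S\in\mathcal S,\ S\subseteq x\}\quad\text{for every node } g. \tag{7}$$

Again we use induction, the case of inputs being clear. At a gate, choose inclusion-minimal sets $S'$ and $S''$ attaining the maxima for $g_1$ and $g_2$. They are critical, so $S'\cup S''\in\mathcal S$, and
$$f_g(S'\cup S'')\ge\phi\bigl(f_{g_1}(S'),f_{g_2}(S'')\bigr)\ge g(G_x).$$

*Conclusion.* Let $g$ be the output node, and let $S$ attain the maximum in (7). By Lemma 8, there is a $\beta$ for which $S$ is good and no step fails. Then $g(G_x)\le f_g(S)\le g(G_\beta)$, a contradiction. ∎

### 4.3 Three Layouts

Say that a line network *realizes* a window graph if the edges of the graph are represented by distinct edges of the network, all other edges have weight zero, and tours correspond with equal weights.

Give edge $e$ the weight $1-z_e$, and take $M=2$. By Lemma 6, the optimum is $2m$ if the subgraph described by $z$ has a tour, and is at least $2m+1$ otherwise. Each matrix entry is constant or a non-increasing function of one $z_e$.

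Take any circuit solving the pattern. Negate its inputs and constants, and replace each gate $\phi(a,b)$ by $-\phi(-a,-b)$. The result satisfies the hypotheses of Lemma 9. Thus the pattern of any realization requires
$$V^{u+2L+s}/(\log V)^{O(1)} \tag{8}$$
gates. It remains to find economical realizations. We write assignments as strings, with the global coordinates first and the cyclic ones in window order.

**Lemma 10** *For fixed $u$, $L$ and $s$, the window graph has realizations of the following sizes.*

1. *If $u=0$: $O(V^L)$ rows and $KV^s+1$ columns.*
2. *If $u=0$, $s=1$ and $V=2^b$: $O(V^{L+1})$ rows and $(2L+1)(b+1)+2$ columns.*
3. *If $s=1$ and $V=3^b$: $O(V^{u+L+1})$ rows and at most $(2L+1)(3b+1)+2$ columns.*

*Proof.* (1) Order the layers lexicographically. An edge drops the first $s$ coordinates of a string and appends $s$ new ones. The edges of one step that drop the same values form an increasing chain. Apply the alternating layout.

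(2) Here we drop one bit per column, by folding a segment of the line in half. Let $\Gamma_d$ be the reflected Gray code of $d$-bit strings: it lists $0\Gamma_{d-1}$ and then the reverse of $1\Gamma_{d-1}$. Strings in mirror positions differ only in their first bit. By induction, deleting the last bit turns $\Gamma_d$ into $\Gamma_{d-1}$ with each string repeated twice in succession.

Suppose layer $t$ occupies the right end of the line, in the reverse of the order $\Gamma_{bL}$. We start with layer 0 placed in this way. Append a segment listing the edges of step $t$, as strings, in the order $\Gamma_{b(L+1)}$. Join each vertex of layer $t$ to the strings that extend it, using the weights of the corresponding edges. Truncation preserves the Gray order, so these edges form one nested family.

Now *fold* the new segment: join each position of its first half to the mirror position, with weight zero. This is one nested family. Regard the second half as the current segment, and drop the first bit from its labels. The current segment is then a reversed Gray code. Every position of the old segment has a unique path into it, of zero or one edges, ending at its own label with the first bit dropped.

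After $b$ folds the current segment is layer $t+1$, in the reverse of $\Gamma_{bL}$, and each edge string leads to its head. Each of the $2L+1$ steps thus uses $b+1$ families.

Finally, join the last layer by identity edges of weight zero to a copy in the order $\Gamma_{bL}$. The pairs matching layer 0 to this copy are nested, and serve as closing pairs. These are the two remaining columns.

(3) Use lexicographic order, and subdivide each step. First append the new coordinate. This is one increasing chain, and it carries the weights. Then delete the $b$ ternary digits of the old coordinate, one per layer. Each deletion consists of three increasing chains, one for each value of the digit. Apply the alternating layout. ∎

### 4.4 Complexity

**Theorem 11** *For every $\varepsilon>0$, all sufficiently large $m$ and all $n\ge2\log m$,*
$$C(m,n)\ge m^{-\varepsilon}\bigl(mn+m^2\min(m,n)\bigr).$$

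*Proof.* First take $\lfloor(m-1)/2\rfloor$ nested closing pairs, and let each of the $n-1$ edge families be a copy of them. By Lemma 6 the optimum depends on every edge weight. Each entry depends on at most one weight, so a circuit must read $\Omega(mn)$ entries. Hence $C(m,n)=\Omega(mn)$.

For the other term, fix $L$, and let $V=2^b$ be the largest power of two with $V^{L+2}\le m$. For large $m$ we have $m\le V^{L+3}$, layouts 1 and 2 have at most $m$ rows, and the denominator in (8) is at most $V$.

If $n\ge V^2$, use layout 1 with $s=\min(L,\lfloor\log_Vn\rfloor-1)$. It has at most $V^{s+1}\le n$ columns and requires at least $V^{2L+s-1}$ gates. Since $\min(m,n)\le V^{s+3}$, we have $m^2\min(m,n)\le V^{2L+s+9}$.

If $n<V^2$, use layout 2. For large $m$ its number of columns is
$$(2L+1)(b+1)+2\le2b(L+2)\le2\log m\le n.$$
It requires at least $V^{2L}$ gates, while $m^2n\le V^{2L+8}$.

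In both cases $C(m,n)\ge m^2\min(m,n)/V^{10}$, and $V^{10}\le m^{10/(L+2)}$. Taking $L$ large completes the proof. ∎

**Theorem 12** *Fix $0<\gamma\le2$, and put $\kappa=\gamma(\log3)/6$. For $n=\lfloor\gamma\log m\rfloor$,*
$$C(m,n)\ge m^{\max(\gamma,\,1+\kappa)-o(1)}.$$

*Proof.* Theorem 11, applied with $\lfloor2^{n/2}\rfloor\le m$ rows, gives the exponent $\gamma$.

For the other exponent, fix $L\ge1$ and put $D=\lceil(L+1)/\kappa\rceil$. Since $\kappa<1$, the number $u=D-L-2$ is non-negative. Let $V=3^b$ be the largest power of three with $V^D\le m$. For large $m$, layout 3 has $O(V^{D-1})\le m$ rows, and its number of columns is at most
$$6b(L+1)\le6bD\kappa\le\gamma\log m.$$
By (8) it requires $m^{1+(L-1)/D-o(1)}$ gates. As $L$ grows, $(L-1)/D$ tends to $\kappa$. ∎

Together with (4) and Theorem 5, these results establish (1) and (2).

## 5 Application to Unrestricted Algorithms

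Some restriction on the model is necessary in (1). The values $\mathrm{cov}(l,r)$ are distances in a graph on $m+1$ vertices. For polynomially bounded integer costs, the recent truly subcubic shortest path algorithm of Alman and Vassilevska Williams [1] therefore beats the monotone bound at $n=m$.

For few columns there is a different obstacle. The construction of Section 4.1 ties the problem to minimum-weight directed cycle, for which we know of no algorithm that is truly subquadratic in the number of edges.

**Theorem 13** *Suppose one-mountain programs with polynomially bounded integer costs can be solved in $O(m^{2-\varepsilon}n^c)$ time, where $0<\varepsilon\le1\le c$. Then the least weight of a cycle in a directed graph with $E$ edges and polynomially bounded positive integer weights can be found, with high probability, in $E^{2-\delta}(\log E)^{O(1)}$ time, where $\delta=\varepsilon/(c+4)$.*

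*Proof.* Discard isolated vertices, and put $g=\lceil E^\delta\rceil$. Sample $O((E/g)\log E)$ vertices, and find a shortest cycle through each by Dijkstra's algorithm. If an optimal cycle has more than $g$ edges, this finds its weight with high probability.

It remains to find, for each $\ell\le g$, the lightest closed walk of $\ell$ edges. Such walks are the tours of a layered graph with $\ell$ copies of the edge set.

Subdivide each step as follows. Join every vertex to its outgoing edges, listed by tail. This is one increasing chain, and it carries the weights. Next reorder the list by head, using a binary radix sort. Each of its $O(\log E)$ stable passes is a bijection made of two increasing chains. Finally join each edge to its head, which is one more chain.

The alternating layout gives $m=O(gE\log E)$ and $n=O(g\log E)$. With $M$ larger than any possible tour weight, Lemma 6 recovers the answer from the optimum. All $g$ programs can be built and solved in time $g^{3+c}E^{2-\varepsilon}(\log E)^{O(1)}$, which is the stated bound. ∎
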